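# ON NORM CONVERGENCE FOR SPLIT FEASIBILITY PROBLEMS WITH ZERO-CONVEX REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for consistent split feasibility problems in Hilbert spaces converge, in general, only weakly. This paper determines the families of closed convex sets for which the convergence is always in norm, when the operators are arbitrary and finitely many translates of the sets may be combined with linear equations. The necessary and sufficient condition is that no finite product of the sets has, at any point, arbitrarily long *ladders*: triangular arrays of points and almost supporting functionals whose values grow linearly. Sufficiency is proved for almost cyclic and simultaneous zero-subgradient projections whose cuts have depth comparable to the distance from the individual set. No regularity of the system is needed. The condition holds for sets given by finitely many continuous zero-convex polynomial inequalities, and it fails for every infinite-dimensional pointed closed convex cone.

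*2020 Mathematics Subject Classification.* 47J25, 90C25, 52A07.
*Key words and phrases.* Split feasibility problem, zero-convex function, norm convergence.

## 1. Introduction

The split feasibility problem, due to Censor and Elfving [10], asks for a point

$$(\mathbf{SFP})\qquad x^*\in C\quad\text{such that}\quad Ax^*\in Q,$$

where $C$ and $Q$ are closed convex sets and $A$ is a bounded linear operator. Byrne [9] solved it in Euclidean spaces by the CQ-algorithm

$$x_{k+1}=P_C\big(x_k-\gamma A^*(I-P_Q)Ax_k\big),\qquad 0<\gamma<2/\|A\|^2,$$

and Censor *et al.* [11] treated the version with several sets. In Hilbert spaces, Xu [20] proved weak convergence of the CQ-algorithm.

The sets are often given by inequalities. Censor and Reem [12] showed that subgradient projections remain available when the functions involved are merely zero-convex, a class which contains many nonconvex polynomials. Nimana and Petrot [18] carried this over to the (**SFP**). They proved weak convergence, and noted that it is strong when the space is finite-dimensional or the solution set has an interior point.

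Norm convergence can fail. Hundal [15] gave an example with a hyperplane and a cone; see [4, 8] for recent developments. On the positive side, there are regularity conditions on the way the sets meet [2]. There are also conditions on the shapes of the sets: they may be subspaces (Halperin [14], Sakai [19]), symmetric (Baillon, Bruck and Reich [1]), or quasi-symmetric about a common point (Borodin and Kopecká [6]). For convex polynomial inequalities in finite dimensions, rates were obtained by Borwein, Li and Yao [7].

In this work we ask exactly which shapes guarantee norm convergence, whatever the operators are. We introduce a property called *tameness* and prove the following for consistent problems.

- If the product of the constraint sets is tame at the image of one solution, then almost cyclic and simultaneous zero-subgradient projections converge in norm. This requires the usual stepsize bounds and cuts of depth comparable to the distance from the set being cut (Theorem 3.8).
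- If a product is not tame, then simultaneous metric projections fail to converge in norm for some problem made of two translated copies of its factors and one linear equation. Together with Theorem 3.8, this gives a characterization (Theorem 3.9).

We know of no earlier necessary and sufficient condition of this kind. In Section 4 we verify it for zero-convex polynomial constraints and $L^p$ constraints with $1<p<\infty$, and we show that every infinite-dimensional pointed cone violates it.

Several ideas have precedents. The form of inequality (3.4), and the use of indices of smallest residual, come from Sakai [19]. The limit curve in Lemma 2.5 is self-contracted, and such curves are rectifiable in finite dimensions [17]. Our counterexample turns slowly through an orthonormal sequence as in [13, 15], and separates odd and even stages as in [16]. Proposition 4.3(i) excludes corners in affine limits, an idea used by Benoist [5] in Hilbert geometry.

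**Notations.** All Hilbert spaces are real and all operators are bounded and linear. We write $P_Q$ for the metric projection onto a nonempty closed convex set $Q$, and $f_+:=\max\{f,0\}$. Products carry the Hilbert sum norm.

## 2. Tame sets and their basic properties

In this section we define tameness and prove the inequality on which the convergence theorem rests.

Following [12], a function $f:H\to\mathbb R$ is *zero-convex* if for each $x$ there is $t\in H$ such that $f(x)+\langle t,y-x\rangle\le0$ whenever $f(y)\le0$. Such a $t$ is a *zero-subgradient*, written $t\in\partial^0f(x)$. If the set $\{f\le0\}$ is closed, then $f$ is zero-convex exactly when this set is convex [12, Proposition 1].

**Definition 2.1.** Let $Q\subset H$ be closed and convex, and let $z\in Q$. An *$(n,\varepsilon,R)$-ladder at $z$* consists of points $y_1,\dots,y_n\in Q$ with $\|y_c-z\|\le R$ and vectors $s_1,\dots,s_n\in H$ such that

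$$\langle s_j,y-z\rangle\ge-\varepsilon\quad(y\in Q),\qquad |\langle s_j,y_c-z\rangle-(c-j)|\le\varepsilon\quad(1\le j\le c\le n).$$

The set $Q$ is *tame at $z$* if, for some $n$, it has no $(n,1,1)$-ladder at $z$. It is *tame* if it is tame at each of its points.

Nothing is required for $c<j$. We abbreviate "$\langle s,y\rangle\ge-\varepsilon$ for all $y\in Q$" to "$s\ge-\varepsilon$ on $Q$".

**Proposition 2.2.** *Let $Q\subset H$ be closed and convex with $0\in Q$, let $T:H'\to H$ be an operator, and let $\varepsilon,R>0$.*

(i) *$Q$ is not tame at $0$ if and only if it has $(n,\varepsilon,R)$-ladders at $0$ for all $n$.*

(ii) *If $\lambda\ge-\varepsilon$ on $T^{-1}(Q)$, then $\lambda$ is a norm limit of vectors $T^*s$ with $s\ge-\varepsilon$ on $Q$.*

(iii) *If $Q$ is tame at $0$, then so is $T^{-1}(Q)$.*

*Proof.* (i) Let $M\in\mathbb N$. From an $(nM^2,\varepsilon,R)$-ladder, the points $y_{cM^2}/M$ and vectors $s_{jM^2}/M$ form an $(n,\varepsilon/M,R/M)$-ladder. This gives both implications.

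(ii) Otherwise, separation and scaling give $x$ with $\langle\lambda,x\rangle<-\varepsilon\le\langle s,Tx\rangle$ for every $s\ge-\varepsilon$ on $Q$. By the bipolar theorem $Tx\in Q$, a contradiction.

(iii) By (ii), an $(n,\frac12,1)$-ladder of $T^{-1}(Q)$ yields an $(n,1,\|T\|+1)$-ladder of $Q$. Now apply (i). □

The next lemma says that a tame set cannot resemble a pointed cone of large dimension.

**Lemma 2.3.** *Let $Q$ be tame at $0$. There is $r\in\mathbb N$ with the following property. Suppose that $y_1^\nu,\dots,y_r^\nu\in Q$ are bounded in $\nu$, that $\inf_{y\in Q}\langle s_i^\nu,y\rangle\to0$ for $i=1,\dots,r$, and that $\langle s_i^\nu,y_l^\nu\rangle\to M_{il}$. Then the matrix $M$ is singular.*

*Proof.* Choose $n$ such that there is no $(n,1,1)$-ladder, and put $r=n+1$. Suppose that $M$ is invertible.

Define $Y_\nu\alpha=\sum_l\alpha_ly_l^\nu$ on $\mathbb R^r$. The closed convex sets $D_\nu=Y_\nu^{-1}(Q)$ contain $0$ and the coordinate vectors. Along a subsequence they converge, in the Painlevé–Kuratowski sense, to a closed convex set $D$ with nonempty interior. The cone $K=\overline{\mathbb R_+D}$ lies in $\{\alpha:M\alpha\ge0\}$. Hence $\phi(\alpha)=\sum_i(M\alpha)_i$ is positive on $K\setminus\{0\}$, and $B=K\cap\{\phi=1\}$ is a compact convex set of dimension $n$.

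Fix a relative interior point $p$ of $B$ and an affine function $\xi$ with $\min_B\xi=1$ and $\xi(p)=n+1$. We construct affine sections $B=B_1\supset\dots\supset B_n$ through $p$ with

$$\dim B_j=n-j+1,\qquad \min_{B_j}\xi=j.$$

Given $B_j$ with $j<n$, intersect it with a hyperplane of its affine hull through $p$. The minimum of $\xi$ on the intersection depends continuously on the hyperplane, because $p$ is a relative interior point. It equals $j$ for a hyperplane containing a minimizer, and $n+1$ for the level hyperplane of $\xi$. The family of hyperplanes is connected, so one of them gives $j+1$.

Let $\alpha^j$ minimize $\xi$ on $B_j$. Since $p\in B_j$, the Hahn–Banach theorem extends $(\xi-j)|_{B_j}$ to a linear functional $\lambda_j\ge0$ on $K$. Thus $\lambda_j(\alpha^c)=c-j$ for $j\le c$. Add a small positive multiple of $\phi$ to each $\lambda_j$, and move each $\alpha^c$ slightly into $\operatorname{int}K$, so that these equalities hold up to $\frac12$.

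Fix $t$ so large that $\alpha^c/t\in\operatorname{int}D$ and $\|Y_\nu\alpha^c/t\|\le1$ for all $c$ and $\nu$. For large $\nu$ we have $\alpha^c/t\in D_\nu$. We also have $t\lambda_j\ge-1$ on $D_\nu$ for large $\nu$. Otherwise, shrinking towards $0$ would give points of $D_\nu$ of a fixed positive norm with $\lambda_j<0$, and a cluster point would contradict $\lambda_j>0$ on $K\setminus\{0\}$. Applying Proposition 2.2(ii) to $Y_\nu$ and $t\lambda_j$, we obtain an $(n,1,1)$-ladder, a contradiction. □

We now isolate the structure that the iterates will have.

**Definition 2.4.** Let $0\in Q$ and fix $R>0$. A *chain* consists of points $h_0,\dots,h_N$ in some Hilbert space, points $y_0,\dots,y_N\in Q$ of norm at most $R$, vectors $s_j$ and weights $w_j>0$ $(0\le j<N)$, such that

- (C1) $s_j\ge-w_j$ on $Q$;
- (C2) $\big|\|h_j-h_c\|^2-\|h_{j+1}-h_c\|^2-\langle s_j,y_c\rangle\big|\le w_j$ for $j<c$;
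- (C3) $\|h_{j+1}-h_j\|^2\le w_j$.

For an interval of indices $I=[a,b]$, let $s(I)$ and $w(I)$ be the sums of $s_j$ and $w_j$ over $a\le j<b$. If $a<b$, the *slope* of $I$ is $\|h_b-h_a\|^2/w(I)$.

Subintervals of chains are chains, and the weights may always be increased. Summing (C1) and (C2) gives $s(I)\ge-w(I)$ on $Q$ and

$$\big|\|h_a-h_c\|^2-\|h_b-h_c\|^2-\langle s(I),y_c\rangle\big|\le w(I)\qquad(c\ge b).\tag{2.1}$$

If $\lambda\ge1$ and every proper initial segment of $I$ has slope less than $\lambda$, then (C3) gives

$$\|h_c-h_a\|\le2\sqrt{\lambda w(I)}\qquad(c\in I).\tag{2.2}$$

**Lemma 2.5.** *Let $Q$ be tame at $0$, and let $G_\nu$ be chains with slopes $L_\nu\to\infty$. Then there are $\delta>0$ and, along a subsequence, subintervals $W_\nu$ of slope at least $\delta L_\nu$ with $w(W_\nu)/w(G_\nu)\to0$.*

*Proof.* Suppose not. Then

$$\omega(\eta):=\limsup_\nu\ \sup\{\operatorname{slope}(W)/L_\nu:\ w(W)\le\eta\,w(G_\nu)\}$$

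tends to $0$ as $\eta\to0$, where $\sup\emptyset=0$.

*Step 1: a limit curve.* Translate $h$ and rescale $(h,s,w)$ to $(th,t^2s,t^2w)$, so that $h_0=0$ and $\|h_N\|=1$. Then $w(G_\nu)\to0$, and the $h_j$ are uniformly bounded by (2.1). For $\tau\in[0,1]$, let $k_\nu(\tau)$ be the least $k$ with $w([0,k])\ge\tau w(G_\nu)$. Take limits of the inner products of the vectors $h_{k_\nu(\tau)}$ along a free ultrafilter. These limits are the inner products of a curve $h(\tau)$ in a Hilbert space, with $h(0)=0$ and $\|h(1)\|=1$.

Without its last step, the interval $[k_\nu(a),k_\nu(b)]$ has weight at most $(b-a)w(G_\nu)$. The length of that step tends to zero by (C3). Therefore

$$\|h(b)-h(a)\|^2\le(b-a)\,\omega(b-a),\tag{2.3}$$

and $h$ is continuous. For $a\le b\le c$, (2.1) gives

$$S(a,b;c):=\|h(a)-h(c)\|^2-\|h(b)-h(c)\|^2=\lim_\nu\big\langle s([k_\nu(a),k_\nu(b)]),y_{k_\nu(c)}\big\rangle\ge0.\tag{2.4}$$

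In particular,

$$\|h(\tau)-h(a)\|\le2\|h(b)-h(a)\|\qquad(a\le\tau\le b).\tag{2.5}$$

Call $[a,b]$ *active* if $h(a)\ne h(b)$. By (2.5), this means that $h$ is not constant on $[a,b]$. We shall also use the identity

$$2\langle h(b)-h(a),h(c)-h(1)\rangle=S(a,b;c)-S(a,b;1).\tag{2.6}$$

*Step 2: a finite-dimensional representation.* Let $P_a$ be the orthogonal projection onto the closed span of $h([0,a])$, and let $F_b=\operatorname{span}\{h(c)-h(1):c\ge b\}$. By (2.4) and Lemma 2.3, each finite matrix $(S(0,a_i;c_l))$ with $\max a_i\le\min c_l$ has rank less than $r$. Hence (2.6) gives $\dim P_aF_b<r$ whenever $a\le b$.

Choose an active $[\alpha,\beta]$ which maximizes $\dim P_\alpha F_\beta$. Let $V$ be spanned by finitely many vectors $h(c_l)-h(1)$ with $c_l\ge\beta$, chosen so that $P_\alpha$ maps $V$ bijectively onto $P_\alpha F_\beta$. By maximality,

$$P_bF_c=P_bV\quad\text{for every active }[b,c]\subset[\alpha,\beta].$$

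Choose $\alpha'$ so that both $[\alpha,\alpha']$ and $[\alpha',\beta]$ are active. For $c\in[\alpha',\beta]$ there is a unique $v(c)\in V$ with $P_\alpha v(c)=P_\alpha(h(c)-h(1))$. For some $C\ge1$,

$$\|v(c)-v(c')\|\le C\|h(c)-h(c')\|.\tag{2.7}$$

If $[b,c]$ is active and $b\ge\alpha$, then $P_b(h(c)-h(1))=P_bv$ for some $v\in V$, and applying $P_\alpha$ shows that $v=v(c)$. By continuity of $h$, the ranges of these $P_b$ have dense union in the range of $P_c$. Consequently

$$h(c)=P_c\big(h(1)+v(c)\big)\qquad(\alpha'\le c\le\beta).\tag{2.8}$$

*Step 3: rectifiability.* Put $\theta(c)=\sum_i\|P_cv_i\|^2$ for an orthonormal basis $(v_i)$ of $V$. This function is bounded and nondecreasing. Since $[\alpha',\beta]$ contains arbitrarily many nonoverlapping active intervals, there is one, say $J$, on which $\theta$ increases by at most $(4C)^{-2}$.

Let $[a,b]\subset J$ and $\Delta=h(b)-h(a)$. For a partition $(\tau_k)$ of $[a,b]$, put $\Pi_k=P_{\tau_k}-P_{\tau_{k-1}}$. By (2.8),

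$$\begin{aligned}\Delta-P_b(v(b)-v(a))&=(P_b-P_a)(h(1)+v(a))\\&=\sum_k\Pi_k\big(h(\tau_k)-h(\tau_{k-1})\big)-\sum_k\Pi_k\big(v(\tau_k)-v(a)\big).\end{aligned}$$

Each sum has orthogonal terms. By (2.3), the first sum tends to zero with the mesh. For $v\in V$ we have $\|\Pi_kv\|^2\le(\theta(\tau_k)-\theta(\tau_{k-1}))\|v\|^2$, so the second sum has norm at most $\|\Delta\|/2$ by (2.5) and (2.7). Taking the inner product with $\Delta=P_b\Delta$, we get

$$\tfrac12\|\Delta\|^2\le\langle\Delta,v(b)-v(a)\rangle\le C\|P_V\Delta\|\,\|\Delta\|.$$

By (2.4) and (2.6), it follows that

$$\|\Delta\|\le C'\sum_l\big(S(a,b;c_l)+S(a,b;1)\big),$$

with $C'$ independent of $[a,b]$. The right side is additive in $[a,b]$. Thus $h$ is rectifiable on $J$.

*Step 4: a ladder.* A nonconstant rectifiable curve in a Hilbert space, parametrized by arclength, has a unit derivative $u$ at some interior point. Given $n$ and a small $\eta>0$, we can therefore choose $\tau_0<\dots<\tau_n$ with $h(\tau_c)=h(\tau_0)+c\eta u+o(\eta)$. Then

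$$\frac{S(\tau_{j-1},\tau_j;\tau_c)}{2\eta^2}=c-j+\tfrac12+o(1)\qquad(1\le j\le c\le n).$$

Fix $\eta$ small. By (2.4), for a suitable $\nu$ the points $y_{k_\nu(\tau_c)}$ and the vectors $s([k_\nu(\tau_{j-1}),k_\nu(\tau_j)])/(2\eta^2)$ form an $(n,1,R)$-ladder. Since $n$ is arbitrary, this contradicts Proposition 2.2(i). □

**Proposition 2.6.** *If $Q$ is tame at $0$, then the slopes of all chains are bounded by a constant $K=K(Q,R)$.*

*Proof.* Suppose that a sequence of chains has slopes tending to infinity. We suppress its index $\nu$ and pass to subsequences freely. Limits and bounds refer to $\nu\to\infty$.

Let $r$ be given by Lemma 2.3. In $r$ rounds we construct indices $c_l$ and vectors $\xi_l$. At the start of round $l$ we have an interval $G=[a,b]$ with slope $L\to\infty$ such that

$$|\langle s_j,y_{c_i}\rangle|\le CLw_j\qquad(a\le j<b,\ i<l),\tag{2.9}$$

where $C$ does not depend on $\nu$. In the first round $G$ is the whole chain.

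Put $c_l=b$ and $D=\|h_b-h_a\|^2$. By (C1) and (2.1),

$$\sum_{a\le j<b}|\langle s_j,y_b\rangle|\le D+3w(G)\le2D.$$

On $G$, increase $w_j$ by $|\langle s_j,y_b\rangle|/L$, keeping the number $L$ unchanged. Then

$$w(G)\le3D/L,\qquad|\langle s_j,y_b\rangle|\le Lw_j.\tag{2.10}$$

Let $\delta=1/2000$. Starting from the left, repeatedly cut off from $G$ the shortest segment of slope at least $\delta L$. This gives blocks $T_1,\dots,T_{q-1}$ and a possibly trivial remainder $T_q$. All of them satisfy (2.2) with $\lambda=\delta L$. We claim that some $k\le q-2$ satisfies

$$\langle s(T_k),y_b\rangle\ge Lw(T_k)/12,\qquad w(T_{k+1})\le12\,w(T_k).\tag{2.11}$$

Indeed, $\sum_k\langle s(T_k),y_b\rangle\ge(1-3/L)D$ by (2.1). The last two blocks (or the only block, if $q=1$) contribute at most $(8\delta L+1)w(G)\le27\delta D$, by (2.1) and (2.2). Among the other blocks, those violating the first inequality of (2.11) contribute at most $Lw(G)/12\le D/4$. By (2.10), the remaining blocks violating the second inequality also contribute at most $Lw(G)/12\le D/4$. Since $\frac12+27\delta<1-3/L$ eventually, the claim follows.

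Put $I=T_k$, $T=T_{k+1}$ and $\xi_l=s(I)/(Lw(I))$. Then $\xi_l\ge-1/L$ on $Q$. The numbers $\langle\xi_l,y_{c_i}\rangle$ with $i\le l$ are bounded, by (2.9) and (2.10). Moreover, (2.1), (2.2) and (2.11) give

$$\langle\xi_l,y_{c_l}\rangle\ge\frac1{12},\qquad\langle\xi_l,y_c\rangle\le(2+2\sqrt{12})^2\delta+\frac1L\le\frac1{24}\quad(c\in T).\tag{2.12}$$

The slope of $T$ is at least $\delta L$. Lemma 2.5 gives a constant $\delta'>0$ and an interval $W\subset T$ of slope at least $\delta'L$ with $w(W)=o(w(I))$. Replace $W$ by its shortest initial segment of slope at least $\delta'L$. For $c,c'\in W$, (2.1) and (2.2) yield

$$|\langle\xi_l,y_c-y_{c'}\rangle|\le\frac{16\sqrt{\delta Lw(I)}\sqrt{\delta'Lw(W)}+2w(I)}{Lw(I)}\longrightarrow0.\tag{2.13}$$

We start the next round with $G=W$. Its slope is at least $\delta'L$, so (2.9) holds again with a new constant.

After round $r$, let $c_{r+1}$ be the right end of the last interval. The $r\times(r+1)$ matrices $(\langle\xi_l,y_{c_i}\rangle)$ are bounded, so we may assume that they converge. In the limit, subtract the last column from the others. By (2.13) the entries with $i>l$ vanish, and by (2.12) the diagonal entries are at least $1/24$. Hence the limit has rank $r$, contrary to Lemma 2.3. □

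## 3. Problem formulation and its norm convergence

In this section we state the problem and the algorithm. We then prove that tameness is sufficient for norm convergence and, in the sense of Theorem 3.9, necessary.

**Problem 3.1.** For $i=1,\dots,m$, let $A_i:H\to H_i$ be operators and let $f_i:H_i\to\mathbb R$ be zero-convex functions with closed sublevel sets $Q_i=\{f_i\le0\}$. Find $x^*\in H$ such that $A_ix^*\in Q_i$ for all $i$.

We always assume that a solution exists. We write $Q=Q_1\times\dots\times Q_m$ and $Ax=(A_ix)_i$.

**Algorithm 3.2.** *Initialization:* Choose $x_1\in H$ and stepsizes $\gamma_{i,k}\ge0$.

*Iterative step:* If $\gamma_{i,k}>0$ and $f_i(A_ix_k)>0$, select $t_{i,k}\in\partial^0f_i(A_ix_k)$, which is necessarily nonzero, and put

$$d_{i,k}=\frac{f_i(A_ix_k)}{\|t_{i,k}\|^2}\,t_{i,k}.$$

Otherwise put $d_{i,k}=0$. Set

$$x_{k+1}=x_k-\sum_{i=1}^m\gamma_{i,k}A_i^*d_{i,k}.$$

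**Condition 3.3.** There are $\varepsilon\in(0,1]$ and $p\in\mathbb N$ such that

(I) $\gamma_{i,k}\le1/\varepsilon$ and $\sum_i\gamma_{i,k}\|A_i\|^2\le2-\varepsilon$ for all $k$;

(II) for each $i$, any $p$ consecutive indices include a $k$ with $\gamma_{i,k}\ge\varepsilon$.

**Remark 3.4.** Algorithm 3.2 of [18], under Condition 3.4 of that paper, is the case $m=2$, $A_1=I$, with the two constraints used alternately. The simultaneous method (4.4) of [18] is also included. By [12, Proposition 1(d)], one can always select the zero-subgradients so that $d_{i,k}=(I-P_{Q_i})A_ix_k$ whenever $\gamma_{i,k}>0$. This covers the CQ-algorithm, cyclic projections, and the simultaneous projection method

$$x_{k+1}=x_k-\sum_iA_i^*(I-P_{Q_i})A_ix_k,\qquad\text{where }\sum_i\|A_i\|^2\le1.\tag{3.1}$$

We begin with the usual Fejér estimate. Put

$$u_k=(\gamma_{i,k}d_{i,k})_i,\qquad g_k=\sum_i\gamma_{i,k}\|d_{i,k}\|^2,\qquad\sigma_k=\langle u_k,Ax_k\rangle.$$

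**Lemma 3.5.** *Suppose that Condition 3.3 holds and that $0$ is a solution. Then*

$$\langle u_k,y\rangle\le\sigma_k-g_k\quad(y\in Q),\qquad\|x_{k+1}-x_k\|^2\le(2-\varepsilon)g_k,\tag{3.2}$$

$$0\le\varepsilon g_k\le\varepsilon\sigma_k\le\|x_k\|^2-\|x_{k+1}\|^2\le2\sigma_k.\tag{3.3}$$

*Proof.* The zero-subgradient inequality gives $\|d_{i,k}\|^2+\langle d_{i,k},y_i-A_ix_k\rangle\le0$ for $y_i\in Q_i$. Multiplying by $\gamma_{i,k}$ and summing proves the first part of (3.2). The second part is the Cauchy–Schwarz inequality with (I). Taking $y=0$ gives $g_k\le\sigma_k$. Finally, $\|x_k\|^2-\|x_{k+1}\|^2=2\sigma_k-\|x_{k+1}-x_k\|^2$. □

Our only assumption on the zero-subgradients is the linear focusing property of [2].

**Assumption 3.6.** There is $\kappa>0$ such that $\|d_{i,k}\|\ge\kappa\operatorname{dist}(A_ix_k,Q_i)$ whenever $\gamma_{i,k}>0$.

**Remark 3.7.** (i) This assumption concerns each set separately, and it holds for metric projections. It also holds if the selected zero-subgradients are bounded, as in [18], and on each bounded set $\operatorname{dist}(\cdot,Q_i)$ is at most a multiple of $(f_i)_+$. The latter is automatic when $f_i$ is convex and takes a negative value.

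(ii) The assumption cannot be omitted, even for $f(x)=\|x\|^2$. Take a sequence of lines through $0$ which visits every vector of an orthonormal sequence, with consecutive angles in $(0,\pi/2)$ and square summable. Project a nonzero point of the first line successively onto these lines. With $d_k=x_k-x_{k+1}$, the vector $\|x_k\|^2d_k/\|d_k\|^2$ belongs to $\partial^0f(x_k)$, so this is a run of the algorithm. The norms stay away from zero, and the sequence is not Cauchy.

**Theorem 3.8.** *Suppose that Condition 3.3 and Assumption 3.6 hold, and that $Q$ is tame at $Ax^*$ for some solution $x^*$. Then the sequence generated by Algorithm 3.2 converges in norm to a solution of Problem 3.1.*

*Proof.* After a translation, $x^*=0$. Put $\rho_k=\operatorname{dist}(Ax_k,Q)$ and $e_k=2\sigma_k+2\|u_k\|\rho_k$.

By (3.3), the sequences $\sigma_k$, $g_k$ and $\|u_k\|^2\le g_k/\varepsilon$ are summable. Given $i$ and $k$, choose $k'\in[k,k+p)$ with $\gamma_{i,k'}\ge\varepsilon$. Then

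$$\operatorname{dist}(A_ix_k,Q_i)\le\kappa^{-1}\sqrt{g_{k'}/\varepsilon}+\|A_i\|\,\|x_{k'}-x_k\|.$$

With (3.2), this gives $\sum\rho_k^2<\infty$, and hence $\sum e_k<\infty$.

Let $K$ be the constant of Proposition 2.6 for $R=\|A\|\|x_1\|+1$. We claim that

$$\|x_b-x_a\|^2\le(1+\sqrt K)^2\sum_{a\le k<b}e_k\qquad(a<b).\tag{3.4}$$

This makes the sequence Cauchy, and its limit is a solution because $\rho_k\to0$.

Put $\bar y_c=P_QAx_c$, so that $\|\bar y_c\|\le R$. For all $k$ and $c$,

$$\|x_k-x_c\|^2-\|x_{k+1}-x_c\|^2=\|x_k\|^2-\|x_{k+1}\|^2-2\langle u_k,Ax_c\rangle.$$

If $\rho_c\le\rho_k$, Lemma 3.5 therefore gives

$$\big|\|x_k-x_c\|^2-\|x_{k+1}-x_c\|^2+2\langle u_k,\bar y_c\rangle\big|\le e_k,\tag{3.5}$$

$$\|x_{k+1}-x_c\|^2\le\|x_k-x_c\|^2+e_k.\tag{3.6}$$

Let $a=c_0<\dots<c_N$ be the indices $c\in[a,b]$ with $\rho_c=\min_{a\le k\le c}\rho_k$. Define

$$h_j=x_{c_j},\qquad y_j=\bar y_{c_j},\qquad s_j=-2\sum_{c_j\le k<c_{j+1}}u_k,\qquad w_j=\sum_{c_j\le k<c_{j+1}}e_k.$$

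Then (C1) follows from (3.2), and (C2) from (3.5). For $c_j\le k<c_{j+1}$ we have $\rho_{c_j}\le\rho_k$, so summing (3.6) gives (C3). Proposition 2.6, applied with arbitrarily small increases of the weights, yields $\|x_{c_N}-x_a\|^2\le K\sum_jw_j$. Finally, (3.6) gives $\|x_b-x_{c_N}\|^2\le\sum_{c_N\le k<b}e_k$. This proves (3.4). □

Let $\mathcal Q$ be a family of nonempty closed convex subsets of Hilbert spaces. A *problem over $\mathcal Q$* is a consistent instance of Problem 3.1 in which each $Q_i$ is either a translate of a member of $\mathcal Q$ or a single point. The second possibility is a linear equation. The space $H$ and the operators are arbitrary, and members of $\mathcal Q$ may be repeated.

**Theorem 3.9.** *The following statements are equivalent.*

(a) *Every finite product of members of $\mathcal Q$, repetitions allowed, is tame.*

(b) *For every problem over $\mathcal Q$, each run of Algorithm 3.2 satisfying Condition 3.3 and Assumption 3.6 converges in norm.*

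(c) *For every problem over $\mathcal Q$ with $\sum_i\|A_i\|^2\le1$, method (3.1) converges in norm from each starting point.*

*Proof.* Translations and one-point factors do not affect tameness, so (a) implies (b) by Theorem 3.8. By Remark 3.4, (b) implies (c).

Suppose that (a) fails. After translation, some product $Q$ of $m$ members is not tame at $0$. We construct a counterexample to (c).

*Step 1: the space and the operators.* Put $n_l=2^{l+9}$ for $l\ge1$. Let $H$ have an orthonormal basis consisting of vectors $e_l$ $(l\ge1)$ and $e_{l,c}$ $(0<c<n_l)$, and put $e_{l,0}=e_{l,n_l}=0$. For $0\le c\le n_l$, define

$$q_{l,c}=\Big(1-\frac c{n_l}\Big)e_l+\frac c{n_l}e_{l+1},\qquad v_{l,c}=q_{l,c}+\frac{e_{l,c}}{n_l^2},\qquad z_{l,c}=\frac{v_{l,c}}{2\|q_{l,c}\|}.$$

For fixed $l$, the $v_{l,c}$ form a basis of a subspace $X_l$. Choose $C_l$ so that the coefficients of $P_{X_l}x$ in this basis have $\ell^1$-norm at most $C_l\|x\|$.

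By Proposition 2.2(i), for any $\varepsilon_l>0$ there is an $(n_l+1,\varepsilon_l,\varepsilon_l)$-ladder $(y_{l,c},s_{l,c})_{0\le c\le n_l}$ at $0$. Define $T_lv_{l,c}=y_{l,c}$, and $T_l=0$ on $X_l^\perp$. Then $\|T_l\|\le C_l\varepsilon_l$. Choosing the $\varepsilon_l$ successively small, we arrange that

$$\sum_l\|T_l\|\le\frac1{2\sqrt m},\qquad(1+C_l)\varepsilon_l+\max_c\|s_{l,c}\|\sum_{l'>l}\|T_{l'}\|\le\frac1{n_l}.\tag{3.7}$$

Let $T'$ and $T''$ be the sums of the $T_l$ over odd and even $l$, respectively.

List the $z_{l,c}$ with $0\le c<n_l$ lexicographically as $z_0,z_1,\dots$, noting that $z_{l,n_l}=z_{l+1,0}=e_{l+1}/2$. Put

$$E_j=\overline{\operatorname{span}}\{z_i:i\ge j\},\qquad K_j=\{x\in E_j:T'x\in Q,\ T''x\in Q\}.$$

Thus $E_0=H$. One of $T'v_{l,c}$ and $T''v_{l,c}$ equals $y_{l,c}$. The other is a convex combination of $y_{l-1,n_{l-1}}$ (read as $0$ if $l=1$) and $y_{l+1,0}$. Since $2\|q_{l,c}\|\ge1$ and $0\in Q$, we have $z_j\in K_j$.

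*Step 2: an estimate on $K_j$.* Let $z_j=z_{l,c}$, $n=n_l$ and $\eta_j=9/n^2$. Then $\sum_j\eta_j<1/32$. We claim that

$$\|x-z_{j+1}\|^2-\|x-z_j\|^2\le\eta_j\qquad(x\in K_j,\ \|x\|\le\tfrac12).\tag{3.8}$$

Such an $x$ is orthogonal to $X_{l'}$ for $l'\le l-2$, and $P_{X_l}x$ is a combination of the $v_{l,c'}$ with $c'\ge c$. The vector $g=(1-c/n)e_{l+1}-(c/n)e_l$ satisfies $n\langle g,v_{l,c'}\rangle=c'-c$. Apply $s_{l,c}$ to whichever of $T'x$ and $T''x$ contains the term $T_lx$. The ladder inequalities and (3.7) give $\langle g,x\rangle\ge-n^{-2}$.

Let $\bar z$ and $\bar z'$ be the positive multiples of $q_{l,c}$ and $q_{l,c+1}$ of norm $\frac12$. Then

$$\bar z'=\bar z\cos\varphi+\frac{g}{2\|g\|}\sin\varphi,$$

where $\varphi$ is acute, $\sin\varphi\le2/n$ and $\|g\|\ge1/\sqrt2$. Hence

$$\|x-\bar z'\|^2-\|x-\bar z\|^2=2(1-\cos\varphi)\langle x,\bar z\rangle-\frac{\langle g,x\rangle}{\|g\|}\sin\varphi\le\frac3{n^2}.$$

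The points $z_j$ and $z_{j+1}$ are within $n^{-2}$ of $\bar z$ and $\bar z'$. Substituting them changes each squared distance by at most $3/n^2$, which proves (3.8).

*Step 3: the linear equation.* For positive numbers $\mu_i$ with $\sum_{i\ge1}\mu_i\le\frac12$, and for $0\le j\le\infty$, let $U_j=I-\nabla\Phi_j$, where

$$2\Phi_j(x)=\operatorname{dist}(T'x,Q)^2+\operatorname{dist}(T''x,Q)^2+\sum_{i=1}^j\mu_i\operatorname{dist}(x,E_i)^2.$$

Each $\Phi_j$ is convex with a $1$-Lipschitz gradient. Thus $U_j$ is firmly nonexpansive and fixes $0$, and its orbits converge weakly to fixed points [3]. For finite $j$ its fixed point set is $K_j$. The orbits of $z_0$ stay in the ball of radius $\frac12$, and

$$\|U_{j'}^kz_0-U_j^kz_0\|\le k\sum_{i>j}\mu_i\qquad(j'>j).\tag{3.9}$$

We choose the $\mu_i$ inductively. Once $\mu_1,\dots,\mu_j$ are fixed, let $D_j$ be the limit in $k$ of the nonincreasing sequence $\|U_j^kz_0-z_j\|^2$. In particular $D_0=0$. The left side of (3.8) is affine and weakly continuous in $x$. Applying (3.8) at the weak limit of the orbit, we find $k_j$, larger than the indices already chosen, with

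$$\|U_j^{k_j}z_0-z_{j+1}\|^2<D_j+2\eta_j.$$

By (3.9), we may require the later $\mu_i$ to be so small that this remains true with $U_{j+1}$ or $U_\infty$ in place of $U_j$. Then $D_{j+1}\le D_j+2\eta_j$, and so

$$\|U_\infty^{k_j}z_0-z_{j+1}\|<\tfrac14\qquad\text{for all }j.$$

The sequence $(z_j)$ contains all the points $e_l/2$, whose mutual distances are $1/\sqrt2$. Hence $(U_\infty^kz_0)$ is not Cauchy.

Finally, $U_\infty$ is one step of (3.1) for the $2m$ constraints given by the components of $T'$ and $T''$, together with the equation $Bx=0$, where $B=\big(\sum_i\mu_i(I-P_{E_i})\big)^{1/2}$. The squared operator norms have sum at most $1$, and $0$ is a solution. Thus (c) fails. □

## 4. Some related results

In this section we decide the tameness condition for some concrete families.

**4.1. Zero-convex polynomial constraints.** We first give a condition on single sets which makes all their finite products tame.

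**Definition 4.1.** A closed convex set $Q$ is *rounded at $z\in Q$* if there is $\kappa\in(0,1]$ with the following property. Any two points of $Q$ within distance $1$ of $z$ can be named $x,x'$ so that

$$z+\lambda(x'-z)-\kappa(x-z)\in Q\quad\text{for some }\lambda\in[0,1].$$

With $\lambda=0$ this covers affine subspaces, centers of symmetry or quasi-symmetry, and interior points. By convexity, $\kappa$ may always be decreased.

**Proposition 4.2.** *If $Q_i$ is rounded at $z_i$ for $i=1,\dots,m$, then $\prod_iQ_i$ is tame at $(z_i)_i$.*

*Proof.* Take $z_i=0$ and a common $\kappa$. Suppose that there is an $(n,1,1)$-ladder with $n=(2^m+1)D$, where $D$ is a large integer. Its components satisfy $s_{j,i}\ge-1$ on $Q_i$. Hence $S_i(j,c):=\langle s_{j,i},y_{c,i}\rangle\le c-j+m$ for $j\le c$.

Color each pair $j<c$ of multiples of $D$ by an index $i$ with $S_i(j,c)\ge(D-1)/m$. Attach to $c$ the set of colors of the pairs ending at $c$. By the pigeonhole principle, two indices $c<c'$ receive the same set. So there is $j<c$ such that $(j,c)$ and $(c,c')$ have the same color $i$.

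Put $\theta=\kappa/(m2^{m+1})$, and apply Definition 4.1 to $y_{c,i}$ and $\theta y_{c',i}$. If $x=y_{c,i}$, evaluate $s_{j,i}$ at the resulting point of $Q_i$. Otherwise evaluate $s_{c,i}$. We obtain, respectively,

$$\frac{\kappa(D-1)}m\le1+\theta(2^mD+m)\qquad\text{or}\qquad\frac{\kappa\theta(D-1)}m\le1+m.$$

Both are false for large $D$. □

A *continuous polynomial* of degree at most $d$ on $H$ is a continuous function whose restrictions to finite-dimensional affine subspaces are polynomials of degree at most $d$. It may be zero-convex without being convex, and its gradient may vanish on the boundary of its sublevel set. An example is $\|y\|^4-t^3$ on $\mathbb R\times H$.

**Proposition 4.3.** *The following sets are rounded at each of their points:*

(i) *$\{f\le0\}$, where $f$ is a continuous zero-convex polynomial;*

(ii) *$\{x:\|Tx-b\|_{L^p}\le1\}$, where $1<p<\infty$, $b\in L^p$, and $T:H\to L^p$ is an operator.*

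*Proof.* (i) We show that $\lambda=\frac12$ works with a $\kappa$ depending only on the degree $d$. Suppose not, and consider the functions $(a,b)\mapsto f(z+a(x-z)+b(x'-z))$. We obtain polynomials $F_\nu$ on $\mathbb R^2$ of degree at most $d$ whose zero sublevel sets are convex, contain $(0,0)$, $(1,0)$ and $(0,1)$, and omit $(-1/\nu,\frac12)$ and $(\frac12,-1/\nu)$. After multiplying by positive constants and passing to a subsequence, $F_\nu\to F\ne0$. Clearly $F\le0$ on the triangle with those three vertices.

If $a<0$, then for large $\nu$ the point $(-1/\nu,\frac12)$ is a convex combination of $(a,b)$, $(0,0)$ and $(0,1)$. Hence $F_\nu(a,b)>0$ and $F(a,b)\ge0$. The same holds if $b<0$.

Let $F_0$ be the nonzero homogeneous part of $F$ of lowest degree. Then $F_0\le0$ on the open first quadrant, and $F_0\ge0$ on the other three. If its degree is even, comparing the first and third quadrants shows that it vanishes on an open set. If its degree is odd, comparing the second and fourth shows the same. This contradicts $F_0\ne0$.

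(ii) Take $z=0$. Write $\|Tx-b\|_p^p-1=q(x)-\tau(x)$, where $-\tau$ is the affine Taylor polynomial at $0$. Then $q$ is convex and nonnegative, and the set is $\{q\le\tau\}$. The first-order Taylor remainder of $|\cdot|^p$ at $a$ with increment $h$ is comparable to $h^2(|a|+|h|)^{p-2}$. Consequently $q(tx)\le C|t|^{s}q(x)$ for $|t|\le1$, where $s=\min\{p,2\}>1$.

Name the two points so that $\tau(x)\le\tau(x')$, and put $v=2\kappa x'-\kappa x$. Since $\tau(0)\ge0$, we have $\tau(v)\ge\kappa\tau(x')$. For small $\kappa$ depending only on $p$,

$$q(v)\le\tfrac12q(4\kappa x')+\tfrac12q(-2\kappa x)\le C(4\kappa)^s\tau(x')\le\tau(v).$$

Thus $v$ belongs to the set. □

**Corollary 4.4.** *Suppose that each $Q_i$ in the consistent Problem 3.1 is a finite intersection of closed affine subspaces and sets from Proposition 4.3. Then every run of Algorithm 3.2 satisfying Condition 3.3 and Assumption 3.6 converges in norm to a solution. In particular, the CQ-algorithm and cyclic projections converge in norm for consistent problems with such sets.*

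*Proof.* The product of the $Q_i$ is the preimage, under a block diagonal embedding, of a product of rounded sets. Apply Propositions 4.2 and 2.2(iii), and then Theorem 3.8. □

**4.2. Sets which are not tame.** Lemma 2.3 gives a simple obstruction.

**Corollary 4.5.** *Let $Q$ be closed and convex, and let $z\in Q$. Suppose that the normal vectors to $Q$ at $z$, regarded as functions on $Q-z$, span an infinite-dimensional space. Then there is a consistent problem*

$$A_1x\in Q-z,\qquad A_2x\in Q-z,\qquad A_3x=0$$

*for which method (3.1), from some starting point, does not converge in norm. This applies with $z=0$ to every infinite-dimensional closed convex cone with $Q\cap(-Q)=\{0\}$.*

*Proof.* For each $r$ we can choose $r$ inward normals and $r$ points of $Q-z$ whose matrix of inner products is invertible. Lemma 2.3, applied to constant sequences, shows that $Q$ is not tame at $z$. The construction in Theorem 3.9 with $m=1$ gives the problem. For a pointed closed convex cone, the normals at $0$ separate the points of its span, so the hypothesis holds. □

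**Remark 4.6.** (i) If $\dim H=\infty$, Corollary 4.5 applies to the cone $\{(t,y)\in\mathbb R\times H:\|y\|^2-t^2\le0,\ -t\le0\}$. Thus zero-convexity of each polynomial in Corollary 4.4 cannot be replaced by convexity of the set which the polynomials define together.

(ii) Finite-dimensional sets need not be tame. Let $Q\subset\mathbb R^3$ be the exponential cone, the closure of $\{(a,t,g):a>0,\ g\ge ae^{-t/a}\}$. Put $y_c=(1,c,e^{-c})$ and $s_j=(-j-1,1,e^j)$. Then $s_j\ge0$ on $Q$ and $\langle s_j,y_c\rangle=c-j-1+e^{j-c}$. Dividing the first $n$ points by a large number, and multiplying the vectors by it, gives an $(n,1,1)$-ladder at $0$ for every $n$.
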